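\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\Rem{\mathcal{R}}
\def\Hash{\mathsf{H}}

\begin{document}
\sloppy

\title{Guessing a password over a channel with no secrecy capacity
(on the effect of correlated noise and an ideal hash function)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an eavesdropper's channel is less noisy than the intended
recipient's, no code of any length keeps even one bit secret in the
information-theoretic sense. Suppose that both listeners can test
guesses against a small table of strings, with each correct guess
releasing a stored reply. An ideal hash function suffices to provide
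such a table. For memoryless channels we give a condition on the means
and covariances of the noise under which the recipient's guesswork
grows arbitrarily slowly, while after $n$ channel uses the
eavesdropper needs $\exp(n^{1/2-o(1)})$ guesses, both with probability
tending to one. We exhibit a four-input channel with erasures that
meets the condition although the eavesdropper is less noisy. For tables
and recipient guesswork of polynomial size, no finite memoryless
channel with a less noisy eavesdropper allows a power of $n$ above
$1/2$. On our example, in the random oracle model, polynomial-time
parties obtain semantic security at every rate below the recipient's
Shannon capacity. Earlier constructions against a less noisy
eavesdropper use program obfuscation. Our condition involves two exact
equalities, but channels close enough to one that satisfies it retain a
polynomial gap of any prescribed degree.
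\end{abstract}

\section{Introduction}

This paper shows that the ability to test guesses can provide security
on a channel that has none in the sense of information theory. For a
concrete picture, suppose that a beacon broadcasts a noisy signal and
publishes a few hash values, from which a nearby device is to work out
a password. An eavesdropper hears the same broadcast, knows the
protocol and has unlimited computing power, except that each evaluation
of the hash function counts as a guess. However the beacon encodes, her
channel gives her at least as much mutual information as the device's
does. Can the device find the password in a few guesses while she needs
an infeasible number?

The question comes from Christiansen, Duffy, Calmon and M\'edard
\cite{CDCM}. They proved that average guesswork over an erasure channel
is governed by the cumulants of the noise, so that a listener with more
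erasures can have the smaller average guesswork, and they contrasted
this with Wyner's wiretap channel \cite{Wyner}. That reversal is due to
exponentially rare events, and in a typical transmission the listener
with fewer erasures still finishes first. It leaves open whether noise
fluctuations can protect a typical transmission when the secrecy
capacity \cite{CK} is zero.

We show that they can. Theorem \ref{thm:direct} considers two strings
that must be guessed in turn. If each is equally uncertain on average
to the two listeners, but the uncertainties fluctuate together in a way
that favors the recipient, the eavesdropper can be forced to make
$\exp(n^{1/2-o(1)})$ guesses. Theorem \ref{thm:example} gives an
explicit channel on which this happens with a less noisy eavesdropper.
Theorem \ref{thm:converse} shows that the power $1/2$ is optimal for
tables and recipient guesswork of polynomial size, however many stages
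of guessing are used. Theorem \ref{thm:crypto} turns the example into a
polynomial-time, semantically secure code in the random oracle model,
with rate approaching the recipient's Shannon capacity.

The closest earlier work is on computational wiretap coding. Ishai,
Korb, Lou and Sahai \cite{IKLS} obtained security whenever the
eavesdropper cannot simulate the recipient's channel, assuming
idealized obfuscation. Ishai, Jain, Lou, Sahai and Zhandry \cite{IJLSZ}
did so for binary inputs from indistinguishability obfuscation and
injective pseudorandom generators. Those results apply to far more
channels than ours does. Ours is, to our knowledge, the first to obtain
super-polynomial security against a less noisy eavesdropper from a
random oracle alone. Without a noisy channel, a random oracle gives key
agreement only a quadratic gap \cite{IR,BM}. The guessing of a single
secret by a wiretapper is studied in \cite{MA,Chan}.

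\section{Guesswork and wiretap channels}

We first fix the model and recall the facts that we use. Logarithms are
natural. Alice is connected to Bob and Eve by memoryless channels $W$
and $V$ on finite alphabets, with outputs $Y$ and $Z$. In a
\emph{scheme}, Alice draws a finite-valued random variable $A$ that
determines a channel input $X^n$, a public message $F$ and a
\emph{table}. The table consists of at most $N$ distinct strings, each
with a reply. One of them is the password $S$, and its reply, which no
other entry has, is ``success''.

A listener sees $F$ and its own channel output, and submits strings
adaptively. It receives the reply if the string is in the table and
``no'' otherwise. Its guesswork, $G_B$ for Bob and $G_E$ for Eve, is
the number of submissions up to and including $S$. Computation is free,
except for Alice and Bob in Theorem \ref{thm:crypto}, and lower bounds
on $G_E$ hold uniformly over Eve's strategies. Guessing the transmitted
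word, as in \cite{CDCM}, is the case $N=1$, $S=X^n$ with $F$ empty.

The secrecy capacity is $C_s=\max(I(U;Y)-I(U;Z))$, taken over Markov
chains $U\to X\to(Y,Z)$. Eve is \emph{less noisy} if $C_s=0$.

\begin{proposition}[\cite{CK,vanDijk,MP}]
\label{prop:known}
If $(U,K)\to X^n\to(Y^n,Z^n)$ is a Markov chain, then
\begin{equation}
\label{eq:CK}
H(U|K,Z^n)\le H(U|K,Y^n)+nC_s .
\end{equation}
Moreover, $C_s=0$ if and only if, for every input law of full support
and every real function $\varphi$,
\begin{equation}
\label{eq:var}
E\big(E(\varphi(X)|Z)^2\big)\ge E\big(E(\varphi(X)|Y)^2\big).
\end{equation}
\end{proposition}

Condition \eqref{eq:var} is the second-derivative form of van Dijk's
criterion that $I(X;Z)-I(X;Y)$ be concave in the input law. By
\eqref{eq:CK}, if $C_s=0$ and there is no table, then Eve can decode
reliably any bit that Bob can.

A random oracle $\Hash$ maps distinct strings to independent uniform
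bit sequences, which are read as far as needed. It implements a table
by the following known construction.

\begin{proposition}[\cite{LPS}]
\label{prop:hash}
Suppose that the table is drawn independently of $\Hash$, that its
entries carry fixed distinct labels that form part of their strings,
and that each reply has a fixed length. For each entry $(s,v)$, publish
$\Hash(s)\oplus(0^\lambda,v)$. Then a guess can be tested with one
query to $\Hash$, with error probability at most $2^{-\lambda}$.
Conversely, the view of a listener who makes $Q$ queries to $\Hash$ can
be simulated exactly with $Q$ guesses.
\end{proposition}

To simulate, draw the published values uniformly and submit each query
as a guess. If a reply $v$ comes back, choose $\Hash(s)$ to agree with
$v$ and the value published under that label. Otherwise choose it
uniformly.

\section{Chained guesswork - General results}

Let $(U_1,T,U_2,X)$ be finite-valued random variables, and let $Y$ and
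$Z$ be the outputs when $X$ is sent. A listener will first guess a
string of $U_1$'s. The reply will contain the string of $T$'s, with the
help of which it guesses a string of $U_2$'s. Bob's uncertainty per
letter at the two stages is the vector
\[
\imath_Y=\big(-\log P(U_1|Y),\,-\log P(U_2|U_1,T,Y)\big),
\]
and Eve's vector $\imath_Z$ is defined in the same way.

\begin{assumption}
\label{ass:cov}
For some $(U_1,T,U_2,X)$ we have $E(\imath_Y)=E(\imath_Z)$, and there
is $\eta\in[0,1]^2$ with $\eta_1+\eta_2=1$ and
$\Var(\eta\cdot\imath_Y)>\Var(\eta\cdot\imath_Z)$.
\end{assumption}

\begin{theorem}
\label{thm:direct}
Let $(W,V)$ satisfy Assumption \ref{ass:cov}.

(i) For any $N=N_n\to\infty$ with $N\le\sqrt n$, there are schemes with
at most $n$ channel uses and $N$ entries such that
\[
P(G_B\le N)\to1,\qquad P\big(G_E\le e^{\sqrt{n/N}}\big)\to0 .
\]

(ii) For every $d$ there is a neighborhood of $(W,V)$ in which each
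pair of channels has a sequence of schemes with $N\to\infty$ entries,
$P(G_B\le N)\to1$ and $P(G_E\le N^d)\to0$.
\end{theorem}

The construction uses random binning \cite{SW}. It also gives Bob many
independent chances to open a lock, as the fuzzy extractor of
\cite{CFPRS} does. Fix integers $k,m$, thresholds $t=(t_1,t_2)$ with
$t_j\ge0$, and a margin $g>0$. The password is uniform on a set of at
least $e^g$ strings. Independently for each block $b=1,\dots,m$, Alice
does the following.
\begin{enumerate}
\item She draws $k$ independent copies of $(U_1,T,U_2,X)$ and sends
$X^k$.
\item For $j=1,2$ she draws a uniformly random function $f_j$ with
$M_j=\lceil e^{t_j+g/4}\rceil$ values. She publishes $f_1$, $f_2$ and
$f_1(U_1^k)$.
\item She enters the string $(b,1,U_1^k)$ in the table with reply
$(T^k,f_2(U_2^k))$, and the string $(b,2,U_1^k,U_2^k)$ with reply $S$.
\end{enumerate}
Let $\Sigma_Y$ and $\Sigma_Z$ be the sums of $\imath_Y$ and $\imath_Z$
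over a block. Call the block \emph{exposed} if $\Sigma_Z\le t+(g,g)$ in
both coordinates. Write $p_Z$ for the probability of this and
$p_Y=P(\Sigma_Y\le t)$.

\begin{lemma}
\label{lem:scheme}
Bob can find $S$ within $2m+1$ guesses, except with probability at most
$\exp(-mp_Y(1-2e^{-g/4}))$. For every $Q$,
\begin{equation}
\label{eq:eve}
P(G_E\le Q,\ \text{no block is exposed})\le5mQe^{-3g/4}.
\end{equation}
Inequality \eqref{eq:eve} holds for any functions $f_j$ that are chosen
independently of the letters and take $M_j\le2e^{t_j+g/4}$ values.
\end{lemma}

\begin{IEEEproof}
In each block Bob submits one string $u$ with $P(u|Y^k)\ge e^{-t_1}$
and the published value of $f_1$, if there is one. If he gets a reply,
he treats the second stage in the same way. At stage $j$ at most
$e^{t_j}$ strings are this likely, so a wrong one has the right value
of $f_j$ with probability at most $e^{-g/4}$. Hence each block
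independently yields $S$ with probability at least
$p_Y(1-2e^{-g/4})$.

For Eve, delete the password and all second-stage entries from the
table. Her run is unchanged until she first guesses a deleted string,
so it suffices to bound the probability that she does so against the
reduced table. Her view is now independent of $S$, so she guesses $S$
with probability at most $Qe^{-g}$.

Fix a block $b$, and condition on the other blocks, on $f_1,f_2$ and on
Eve's coins. Until she first submits a string with label $b$ that
contains $U_1^k$, she behaves as if block $b$ had no entries. Her
guesses in that run depend only on $Z^k$ and $f_1(U_1^k)$. Ranging over
the values of $f_1$ gives a list of at most $QM_1$ candidates for
$U_1^k$ that depends only on $Z^k$. If $\Sigma_{Z,1}>t_1+g$, the true
string has conditional probability below $e^{-t_1-g}$. The probability
that this holds and that the string is on the list is therefore at most
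$QM_1e^{-t_1-g}\le2Qe^{-3g/4}$.

Similarly, her whole run against the reduced table is determined by
$(U_1^k,T^k,Z^k)$ and $f_2(U_2^k)$. So the probability that
$\Sigma_{Z,2}>t_2+g$ and that she submits $U_2^k$ with label $b$ is at
most $2Qe^{-3g/4}$. To guess the second-stage string of an unexposed
block she needs one of these two events. Summing over the blocks proves
\eqref{eq:eve}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:direct}]
For $\delta>0$ put
\[
\Lambda_Y(\delta)=\log E\big(e^{-\delta\eta\cdot\imath_Y}\big),
\qquad \Delta=\Lambda_Y(\delta)-\Lambda_Z(\delta),
\]
with $\Lambda_Z$ defined likewise. Tilt the law of $\imath_Y$ by the
density $\exp(-\delta\eta\cdot\imath_Y-\Lambda_Y(\delta))$. Let $v$ be
the tilted mean and $D=-\delta\eta\cdot v-\Lambda_Y(\delta)\ge0$ the
relative entropy of the tilt. By Assumption \ref{ass:cov}, as
$\delta\downarrow0$,
\begin{equation}
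\label{eq:taylor}
\Delta=c\delta^2+O(\delta^3)\ \text{ with }c>0,\qquad D=O(\delta^2).
\end{equation}
Let the coordinates of $\imath_Y$ lie in $[0,B]$, set $w=B\sqrt k$ and
choose
\[
t=kv+(w,w),\quad g=\frac{k\Delta}{2\delta},\quad
m=\big\lceil e^{kD+k\Delta/4}\big\rceil .
\]
By Chebyshev's inequality, both coordinates of $\Sigma_Y$ are within
$w$ of $kv$ with tilted probability at least $1/2$. Undoing the tilt
for Bob and applying Chernoff's bound for Eve gives
\begin{align*}
p_Y&\ge\tfrac12e^{-kD-\delta w},\\
p_Z&\le e^{\delta(\eta\cdot t+g)+k\Lambda_Z(\delta)}
=e^{-kD-k\Delta/2+\delta w}.
\end{align*}
Thus $mp_Y\ge\frac12e^{x}$ and $mp_Z\le2e^{-x}$, where
$x=k\Delta/4-\delta w$. By Lemma \ref{lem:scheme}, if $x\to\infty$ and
$me^{-g/4}\to0$, then
\begin{equation}
\label{eq:limit}
P(G_B\le2m+1)\to1,\qquad P(G_E\le e^{g/2})\to0 .
\end{equation}

For (i), take $k=\lfloor n/N\rfloor$ and $\delta=\sqrt{a/k}$, where
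$a=c'\log N$. Then $a\to\infty$ and $\delta\to0$. By \eqref{eq:taylor},
$x=\Theta(a)$, $\log m=\Theta(a)$ and
$g=\Theta(a/\delta)=\Theta(\sqrt{ak})$, so \eqref{eq:limit} holds. If
the constant $c'>0$ is small, then $2m+1\le N$ and $mk\le n$ for large
$n$. Also $g/2\ge\sqrt{n/N}$ for large $n$.

For (ii), use \eqref{eq:taylor} to fix $\delta$ so small that
\[
\Delta>0,\qquad \frac{\Delta}{4\delta}>
\max(d,2)\Big(D+\frac\Delta4\Big).
\]
With the law of $(U_1,T,U_2,X)$ held fixed, $\Delta$ and $D$ are
continuous in the channel matrices. This includes matrices with zero
entries, because each conditional probability in $\imath_Y$ or
$\imath_Z$ is at least the probability of the outcome at which it is
evaluated. The two inequalities therefore persist in a neighborhood.
For any pair in it, let $k\to\infty$ and $N=2m+1$. Then
\eqref{eq:limit} holds and $e^{g/2}\ge N^d$ for large $k$.
\end{IEEEproof}

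The next result limits what any table can achieve. Like the attacks of
\cite{IR,BM}, it has Eve test every string that is likely enough. The
difficulty here is that the entries she finds depend on her own noise,
whereas \eqref{eq:CK} requires side information that does not. We make
that dependence small by having her accept the entries in a suitably
randomized order.

\begin{theorem}
\label{thm:converse}
For any $(W,V)$ and $\epsilon\in(0,1)$ there is a constant $C$ with the
following property. If $2\le N\le e^{n/4}$, then for every scheme with
$n$ channel uses and at most $N$ entries, and every strategy for Bob,
Eve has a strategy with
\begin{multline*}
P\big(\log G_E\le nC_s+C\sqrt{n\log N}\,\log n\big)\\
\ge P(G_B\le N)-2\epsilon .
\end{multline*}
\end{theorem}

\begin{IEEEproof}
Put $\sigma=\sqrt{(\log N)/n}\le1/2$. Implied constants depend only on
$\epsilon$ and the channels. We may take Bob to be deterministic.

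\emph{An ideal process.} We reveal entries one at a time, stopping once
$S$ is revealed. Let $K_j$ consist of $F$ and the strings and replies
revealed in the first $j$ steps, in order. At step $j$, let $\Rem$ be
the set of unrevealed strings in the table and let $h=(K_{j-1},Z^n)$.
On the strings with $P(s\in\Rem|h)>0$, choose a probability vector $p$
that maximizes
\[
E\Big(\log\sum_{s\in\Rem}p(s)^\sigma\,\Big|\,h\Big).
\]
Reveal $s_j\in\Rem$ with probability proportional to $p(s_j)^\sigma$.
A maximizer has no zero coordinate, since $x^\sigma$ has infinite slope
at $0$. The Lagrange conditions give
\begin{equation}
\label{eq:fixed}
p(s)=E\Big(\frac{1_{\{s\in\Rem\}}\,p(s)^\sigma}
{\sum_{s'\in\Rem}p(s')^\sigma}\,\Big|\,h\Big)=P(s_j=s|h).
\end{equation}
As the denominator is at most $N$,
\begin{equation}
\label{eq:member}
P(s\in\Rem|h)\le Np(s)^{1-\sigma}.
\end{equation}

\emph{Dependence on Eve's noise.} With $\mathcal Z$ denoting Eve's
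alphabet, we claim that
\begin{equation}
\label{eq:leak}
I(K_N;Z^n|A)\le4\sqrt{|\mathcal Z|}\,\sigma^2n .
\end{equation}
Write $Z_{-i}$ for $Z^n$ without $Z_i$. The $Z_i$ are independent given
$A$, so the left side is at most
\[
\sum_iI(K_N;Z_i|A,Z_{-i})=\sum_{i,j}I(s_j;Z_i|A,Z_{-i},K_{j-1}).
\]
Steps after the process has stopped contribute nothing. Fix $i,j$, and
let $\bar p(s)=P(s_j=s|K_{j-1},Z_{-i})$ and $r=p(s_j)/\bar p(s_j)$. The
$(i,j)$ term is at most the mean divergence of the true rule from the
rule that uses $\bar p$ in place of $p$, as the latter does not depend
on $Z_i$. This divergence equals
\[
E\big(\sigma\log r+\log E(r^{-\sigma}|A,h)\big)\le E(\phi(r)),
\]
where, by Taylor's theorem,
\[
\phi(r)=r^{-\sigma}-1+\sigma\log r
\le\tfrac12\sigma^2\max(1,r^{-1/2})\log^2r .
\]
For $z\in\mathcal Z$ let $q=P(Z_i=z|K_{j-1},Z_{-i})$, and let $q'$ be
the same probability conditioned also on $s_j$. By Bayes' rule,
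$r=q'/q$ when $Z_i=z$, so $E(\phi(r))=\sum_zE(q'\phi(q'/q))$, where
terms with $q'=0$ vanish. We have
$q'\max(1,\sqrt{q/q'})\le\sqrt{q'}$ and
$\log^2x\le4(\sqrt x-1)^2/\sqrt x$ for $x>0$. Hence
\[
q'\phi(q'/q)\le2\sigma^2\sqrt q\,\big(\sqrt{q'/q}-1\big)^2 .
\]
Since $E(q'|K_{j-1},Z_{-i})=q$, the right side has mean
$4\sigma^2E(\sqrt q-\sqrt{q'})$. Conditioning further on the reply to
$s_j$ can only decrease $E(\sqrt{q'})$, so the sum over $j$ telescopes.
At $j=1$ we have $\sum_z\sqrt q\le\sqrt{|\mathcal Z|}$, which proves
\eqref{eq:leak}.

\emph{Eve's strategy.} For $\ell>0$, say that the process \emph{stalls}
at step $j$ if $S\in\Rem$ and $p(s)<e^{-\ell}$ for all $s\in\Rem$. At
each step Eve submits every string with
$p(s)\ge\tau=e^{-\ell}(\epsilon/N^2)^{1/\sigma}$. She then draws $s_j$,
with weights $p(s)^\sigma$, from the members of $\Rem$ among these
strings, and stops if there are none. At a step without a stall, the
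strings that she has missed have ideal probability at most
$N\tau^\sigma e^{\sigma\ell}=\epsilon/N$. By coupling, she finds $S$
within $N/\tau$ guesses with probability at least
$P(\text{no stall})-\epsilon$. Note that
$\log(N/\tau)=\ell+O(n\sigma)$.

\emph{Stalls are rare when Bob succeeds.} Take $Y^n$ independent of
$(Z^n,K_N)$ given $A$. Let $\Omega$ be the event that the process
stalls and $G_B\le N$, and suppose that $P(\Omega)\ge\epsilon$. On
$\Omega$, let $j$ be the first stall, let $K=K_{j-1}$, and let $U$ be
the first of Bob's guesses that lies in the set $\Rem$ of step $j$. It
exists because $S\in\Rem$. Off $\Omega$, leave $K$ and $U$ blank. Write
$H'$ for entropy conditional on $\Omega$.

Until Bob guesses $U$, his replies can be read from $K$. Therefore
$H'(U|K,Y^n)\le\log N$. By \eqref{eq:member} and a union bound over
$j$, every function $\psi$ satisfies
$P(\Omega,\,U=\psi(K,Z^n))\le N^2e^{-(1-\sigma)\ell}$. Therefore
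\[
H'(U|K,Z^n)\ge(1-\sigma)\ell-\log(N^2/\epsilon).
\]

Given $(A,K_N)$, the pair $(U,K)$ takes at most $N^2+1$ values. With
\eqref{eq:leak}, this shows that $I(U,K;Y^n|A)$ and $I(U,K;Z^n|A)$ are
both $O(n\sigma^2)$. On dividing by $P(\Omega)$, we find that the laws
of $Y^n$ and $Z^n$ given $(A,U,K)$ have divergence $O(n\sigma^2)$ from
the product channel laws, on average conditional on $\Omega$.

Marton's inequality \cite{Marton} states that a law at divergence $D$
from an $n$-fold product law can be coupled to it with mean Hamming
distance at most $\sqrt{nD/2}$. So, conditional on $\Omega$, there are
$\bar Y^n$ and $\bar Z^n$ that follow the channel laws exactly given
$(A,U,K)$ and lie within mean distance $O(n\sigma)$ of $Y^n$ and $Z^n$.
By Fano's inequality, $H'(Y^n|\bar Y^n)$ and $H'(\bar Z^n|Z^n)$ are
$O(n\sigma\log(1/\sigma))$. Applying \eqref{eq:CK} to $\bar Y^n$ and
$\bar Z^n$ gives
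\[
H'(U|K,Z^n)\le H'(U|K,Y^n)+nC_s+O(n\sigma\log(1/\sigma)).
\]
It follows that $\ell\le nC_s+O(n\sigma\log(1/\sigma))$. For $\ell$
just above this bound, $P(\Omega)<\epsilon$, and so
$P(\text{no stall})\ge P(G_B\le N)-\epsilon$. Since
$n\sigma=\sqrt{n\log N}$ and $\log(1/\sigma)\le\log n$, the theorem
follows.
\end{IEEEproof}

\begin{corollary}
\label{cor:sqrt}
Suppose that $C_s=0$ and that Assumption \ref{ass:cov} holds. Consider
schemes whose tables have size polynomial in $n$ and in which Bob
succeeds within polynomially many guesses with probability tending to
one. The supremum of the $\gamma$ for which such schemes can ensure
$P(\log G_E\le n^\gamma)\to0$ is $1/2$.
\end{corollary}

\section{Examples}

It remains to show that the two hypotheses of Corollary \ref{cor:sqrt}
can hold together. Let the input be $X\in\{0,1,2,3\}$ and put
$\kappa=10^{-3}$. The channel first forms a \emph{letter} $L$ and a
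\emph{flag} $J$, independently given $X$:
\begin{itemize}
\item $L=X$ if $X\ne3$, and $L$ is uniform on $\{0,1,2\}$ if $X=3$;
\item $J=1_{\{X=3\}}\oplus\xi$, where $\xi$ is Bernoulli$(1/3)$.
\end{itemize}
Both listeners receive the flag. Bob also receives one bit, which is
erased with probability $1/2$. The bit is $L$ if $L\in\{0,1\}$ and a
fair coin if $L=2$. Eve also receives the letter itself, which is
erased with probability $1/2+\kappa$ if $J=0$ and $1/2-2\kappa$ if
$J=1$. For every input her erasure probability is at most $1/2$.

\begin{theorem}
\label{thm:example}
For this pair of channels, Eve is less noisy and Assumption
\ref{ass:cov} holds.
\end{theorem}

\begin{IEEEproof}
Let $X$ have law $(\frac16,\frac16,\frac16,\frac12)$, and take
\[
U_1=1_{\{X=3\}},\qquad T=1_{\{X\in\{0,1\}\}},\qquad U_2=X .
\]
Given either value of $U_1$, the letter is uniform and independent of
the flag. So each listener learns about $U_1$ only through $J$. Given
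$(U_1,T)$, the input is known if $T=0$, and is a fair bit independent
of $J$ if $T=1$. Let $\zeta_Y$ be the indicator that $T=1$ and Bob has
an erasure, and define $\zeta_Z$ likewise for Eve. Then
\[
\imath_Y=\big(\log\tfrac32+\xi\log2,\ \zeta_Y\log2\big),
\]
and the same holds with $Z$ in place of $Y$. Both $\zeta_Y$ and
$\zeta_Z$ are Bernoulli$(1/6)$. However, $\zeta_Y$ is independent of
$\xi$, whereas
\begin{equation}
\label{eq:cov}
\Cov(\xi,\zeta_Z)=\tfrac19\big(\tfrac12-2\kappa\big)-\tfrac1{18}
=-\tfrac29\kappa .
\end{equation}
Thus Assumption \ref{ass:cov} holds with $\eta=(\frac12,\frac12)$.

We now verify \eqref{eq:var} for an input law $\pi$ of full support.
Adding a constant to $\varphi$ changes both sides equally, so let
$\varphi(3)=0$. For $l\in\{0,1,2\}$ set
\[
p_l=\pi_l+\pi_3/6,\qquad \tau=\pi_3/2,\qquad p_l'=p_l+\tau .
\]
Then $P(J=0,L=l)=\frac23p_l$ and $P(J=1,L=l)=\frac13p_l'$. The
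conditional means of $\varphi(X)$ on these two events are
$r_l=\pi_l\varphi(l)/p_l$ and $r_l'=\pi_l\varphi(l)/p_l'$. Let $\bar r$
be the mean of the $r_l$ with weights proportional to $p_l$, let
$\rho=\max_lr_l-\min_lr_l$, and put
\[
v=\sum_{l=0}^2p_l(r_l-\bar r)^2,\qquad
u=\sum_{l=0}^1\frac{p_lp_2}{2p_l+p_2}(r_l-r_2)^2 .
\]
Here $v$ is the weighted variance explained by the letter, and $u$ is
the part of it that is lost when the letter is replaced by Bob's bit.
Define $\bar r',\rho',v',u'$ from $p'$ and $r'$ in the same way. The
left side of \eqref{eq:var} minus the right side is
\begin{multline*}
\Gamma=\tfrac23\big((\tfrac12-\kappa)v-\tfrac12(v-u)\big)\\
+\tfrac13\big((\tfrac12+2\kappa)v'-\tfrac12(v'-u')\big),
\end{multline*}
which equals $u/3+u'/6-\frac23\kappa(v-v')$.

Let $\mu=\min_lp_l$, so that $\tau\le3\mu$. The coefficients in $u$ and
$u'$ are at least $\mu/3$, and
$(r_0-r_2)^2+(r_1-r_2)^2\ge\rho^2/2$. Hence $u\ge\mu\rho^2/6$ and
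$u'\ge\mu\rho'^2/6$. With $\Phi=\mu(2\rho^2+\rho'^2)$, this gives
$u/3+u'/6\ge\Phi/36$. It suffices to prove that
\begin{equation}
\label{eq:vv}
v-v'\le\tfrac{81}2\,\Phi ,
\end{equation}
since then $\Gamma\ge(1/36-27\kappa)\Phi\ge0$.

If $\max_lp_l\le8\mu$, then $v\le17\mu\rho^2/4$ and \eqref{eq:vv}
holds. Otherwise, choose $a,b$ with $p_a=\mu$ and $p_b>8\mu$, and write
$w_l=p_l/p_l'\in(0,1)$, so that $r_l'=w_lr_l$. Then
\[
r_b'-r_a'=w_b(r_b-\bar r)-w_a(r_a-\bar r)+(w_b-w_a)\bar r .
\]
The numbers $w_l(r_l-\bar r)$ all lie in one interval of length $\rho$.
Also $w_b-w_a=\tau/p_a'-\tau/p_b'\ge\tau/(8\mu)$, because
$p_a'\le4\mu$. Therefore $\tau|\bar r|\le8\mu(\rho+\rho')$. Since
$p_lr_l=p_l'r_l'$, expanding the two variances gives
\begin{align*}
v-v'&=\tau\sum_l(r_lr_l'-\bar r\bar r')\\
&=\tau\sum_l\big(r_l'(r_l-\bar r)+\bar r(r_l'-\bar r')\big).
\end{align*}
Using $|r_l'|\le|\bar r|+\rho$, we obtain
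\begin{align*}
v-v'&\le3\tau\rho^2+3\tau|\bar r|(\rho+\rho')\\
&\le9\mu\rho^2+24\mu(\rho+\rho')^2 .
\end{align*}
As $(\rho+\rho')^2\le\frac32(2\rho^2+\rho'^2)$, this proves
\eqref{eq:vv}.
\end{IEEEproof}

The mechanism can be read from \eqref{eq:cov}. The second stage is open
only to a listener with unusually few erasures. A block in which Eve
has that luck tends also to have unusually many wrong flags, which stop
her at the first stage. Bob's luck carries no such penalty.

It matters that $T^k$ is withheld until the first guess is right. When
$T=0$, Eve's letter helps her to tell $X=2$ from $X=3$ and Bob's bit
does not. Publishing $T^k$ would therefore give her an advantage at the
first stage that is linear in $k$. Nor can $T^k$ be hidden by a
one-time pad, as its entropy is linear in $k$ and her uncertainty at
the first stage is typically of smaller order.

So far computation has been free. On this example Alice and Bob can also
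be made efficient, and the public message can be dispensed with.

\begin{theorem}
\label{thm:crypto}
For the channels of Theorem \ref{thm:example}, fix a rate $R$ below the
Shannon capacity of $W$ and a constant $d\ge2$. In the random oracle
model there is a code of rate at least $R$, with security parameter
$\lambda$, that uses one transmission over the channel and no shared
key. Its encoder and decoder run in time polynomial in $\lambda$, and
Bob's error probability is $\exp(-\lambda^{\Omega(1)})$. For large
$\lambda$, an eavesdropper with unlimited computing power and at most
$\exp((\log\lambda)^d)$ oracle queries distinguishes any two fixed
messages with advantage at most $\exp(-(\log\lambda)^d)$.
\end{theorem}

\begin{IEEEproof}
We use the following result of Guruswami, Riazanov and Ye \cite{GRY}.
For a binary symmetric channel and any $\alpha>0$ there are binary
linear codes, with lengths $k$ running through the large powers of a
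fixed integer, whose rate is within $k^{-1/2+\alpha}$ of capacity,
whose error probability tends to zero, and which can be constructed and
decoded in polynomial time. We apply it with crossover probability
$1/3$ and $\alpha=1/(8d+8)$.

Let $k$ be the least available length with
$a=k^{4\alpha}\ge\log\lambda$, and put $\delta=\sqrt{a/k}$. Then
$a=\Theta(\log\lambda)$ and
$\delta k=k^{1/2+2\alpha}\ge(\log\lambda)^{d+1}$. Use the scheme of
Lemma \ref{lem:scheme} with a $\lambda$-bit password, with the
variables from the proof of Theorem \ref{thm:example}, and with
\[
t_1=kH(\xi),\quad t_2=(\tfrac16-\delta)k\log2,\quad
g=\beta\delta k\log2 ,
\]
where $\beta>0$ is a small constant. Let $f_1$ be the syndrome map of
the code. Let $f_2$ be a uniformly random binary matrix with
$\lceil(t_2+g/4)/\log2\rceil$ rows, applied to the bits $T_iX_i$. For
large $\lambda$ both maps take few enough values for \eqref{eq:eve} to
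hold.

From $J^k$ and $f_1(U_1^k)$ Bob obtains the syndrome of $\xi^k$. He
decodes a uniformly random word with that syndrome, and so recovers
$\xi^k$ and $U_1^k$ with probability tending to one. This event is
independent of the indicators $\zeta_Y$. If their sum is at most
$(\frac16-\delta)k$, Gaussian elimination then recovers $X^k$, except
with probability at most $e^{-g/4}$ over $f_2$.

The moderate deviation principle \cite[Theorem 3.7.1]{DZ} states that,
for fixed $y>0$, a sum of $k$ bounded i.i.d.\ variables of variance
$\nu>0$ falls at least $y\delta k$ below its mean with probability
$\exp(-(y^2/(2\nu)+o(1))a)$. Since $\Var(\zeta_Y)=5/36$, each block
gives Bob the password with probability at least
$\exp(-(18/5+o(1))a)$.

In an exposed block, the sum of the variables $\zeta_Z+\kappa\xi$ is at
least $(1-2\beta)\delta k$ below its mean. By \eqref{eq:cov}, each has
variance $5/36-2\kappa^2/9$. So for small $\beta$ there is $\gamma>0$
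with $p_Z\le\exp(-(18/5+2\gamma)a)$ for large $\lambda$. Take
$m=\lceil\exp((18/5+\gamma)a)\rceil$, which is polynomial in $\lambda$.
Then Bob fails with probability $\exp(-\lambda^{\Omega(1)})$, and some
block is exposed with probability at most $1/2$.

Run $\lambda$ independent copies, with passwords $S_1,\dots,S_\lambda$.
Add a final entry whose string is $(S_1,\dots,S_\lambda)$ and whose
reply is the message. Eve's view does not depend on the message until
she guesses this string. Each attempt at it can be counted as a guess
at $S_j$ in copy $j$, and the other copies are independent of that one.
Every copy has an exposed block with probability at most
$2^{-\lambda}$. By \eqref{eq:eve}, her advantage with $Q$ guesses is
therefore at most
\[
2^{-\lambda}+5\lambda mQe^{-3g/4}.
\]
This is as small as claimed, because $g=\Omega((\log\lambda)^{d+1})$.

Finally, implement the table by Proposition \ref{prop:hash}. Send all
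public data over the channel with a polynomial-time code that has
exponentially small error and rate strictly between $R$ and capacity
\cite{Forney}. The analysis has already granted Eve these data.
Everything other than the masked message has length bounded by a fixed
polynomial in $\lambda$. A message whose length is a polynomial of
higher degree thus gives overall rate at least $R$.
\end{IEEEproof}

\section{Conclusions}

The observation in \cite{CDCM} that guesswork depends on the
fluctuations of the noise extends to security with high probability. On
a fixed memoryless channel with a less noisy eavesdropper, a covariance
between two kinds of noise separates the two listeners' guesswork by a
factor of $\exp(n^{1/2-o(1)})$. This is optimal, up to the $o(1)$, for
tables and recipient guesswork of polynomial size. On the same channel
a random oracle raises the secure rate from zero to the recipient's
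Shannon capacity. In particular, no analogue of the Impagliazzo--Rudich
theorem \cite{IR} holds for all less noisy eavesdroppers.

The results have three limitations. Assumption \ref{ass:cov} requires
two exact equalities, and for nearby channels we obtain only polynomial
gaps, though of degree that grows without bound as the distance
shrinks. Theorem \ref{thm:converse} concerns tables and does not cover
every use of a random oracle. Lastly, the first-stage reply is
correlated with the string that unlocks it. A random oracle tolerates
this, but our proof does not show that an arbitrary one-way function
would suffice.

\end{document}
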